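# Penalized regression against idiosyncratic factors when most of the fitted factors are spurious

Claude

*Autonomous unpublished manuscript*

Zhang and Ng select variables by regressing on idiosyncratic factors estimated by maximum likelihood, and they fit as many common factors as explain 95% of the variance. This rule can return a number of factors proportional to the dimension $p$, in which case the idiosyncratic variances are not identifiable. It is shown here that maximum likelihood recovers them nevertheless. Suppose that $p\to\infty$, $p=o(n)$, and the fitted number of factors lies between the true number and any fixed fraction of $p$ below one. Then, with probability going to one, the unconstrained global maximizer has no Heywood case, and every variance is estimated with the same explicit relative bias of order $\sqrt{p/n}$. The spurious factors do affect variable selection. For almost all sign patterns, the irrepresentable condition has a sharp threshold at a sparsity of order $p/\log p$, whose constant depends on the heteroscedasticity but not on $n$. Adaptive LASSO remains sign consistent beyond this threshold, for every sparsity $o(p)$.

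**AMS 2000 subject classifications:** Primary 62H25, 62J07; secondary 60B20.

**Keywords and phrases:** Adaptive LASSO, Free convolution, Heywood case, Irrepresentable condition, Overfactoring.

## 1. INTRODUCTION

Sign consistency of LASSO essentially requires the irrepresentable condition of [21] and [22], which common factors in the covariates tend to violate. The remedy in [12] and [9] is to remove the leading principal components. To accommodate heteroscedasticity, Zhang and Ng [20] use maximum likelihood factor analysis instead, and call the method penalized regression against idiosyncratic factors (PRAIF). Their theory takes the true, bounded number of factors as given. Their procedure, however, chooses enough factors to explain 95% of the total variation. When the idiosyncratic factors carry more than 5% of it, this rule returns a positive fraction of $p$. What are the estimated idiosyncratic factors in that case, and can they still be used to select variables?

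There is a classical reason to expect failure. A surplus factor can load on a single covariate and absorb any part of its idiosyncratic variance without changing the distribution of the data [16]. A zero variance, called a Heywood case, then fits the population exactly, and such improper solutions are common in practice [18].

The high-dimensional likelihood theory of [2] assumes the correct number of factors and confines the variances to a compact interval. It is argued in [17] that high dimension discourages Heywood cases. Results on surplus factors concern least squares methods: [15] and [14] treat a bounded surplus, and [3] modifies principal components to control the damage. Shrinking a fixed fraction of the singular values is studied in [7], for estimation error. None of these works covers the overfitted likelihood, where the weighting of the covariates is itself estimated and unidentified.

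In this paper, it is shown that sampling noise resolves the lack of identification in favor of the truth. A surplus factor gains more likelihood by fitting noise across all covariates than by absorbing one of them, for every fraction of fitted factors below one. The surplus factors therefore delete a nearly uniformly random subspace, and this yields the exact selection threshold. Surplus principal components, in contrast, erase the covariates with the largest idiosyncratic variances.

Several ideas are borrowed. The monotonicity in Lemma 3 also follows from the gap comparison for Dyson Brownian motion in [1]; a direct proof is given here because a stability estimate is needed. Lemma 2 is a uniform version of Pastur's deformed semicircle law, proved by the methods of [10] and [11]. Single coordinates are handled by Krein's spectral shift function. The use of random signs follows [6], the symmetry argument in Theorem 3.2(b) adapts [21], and the threshold is an analogue of that in [19] for Gaussian designs.

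Section 2 defines the estimators, and section 3 states the results. Section 4 evaluates the constants for the design of [20], and section 5 concludes. Proofs are in the appendices.

## 2. PENALIZED REGRESSION WITH SURPLUS FACTORS

### 2.1 Factor model and overfitted likelihood

As in [20], for $t=1,\dots,n$,

$$y_t=b^Tf_t+\gamma^T\eta_t+\epsilon_t,\qquad x_t=\Lambda f_t+\eta_t. \tag{1}$$

Here $f_t\sim N(0,I_m)$, $\eta_t\sim N(0,\Phi)$ with $\Phi=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)\succ0$, and $\epsilon_t\sim N(0,\sigma^2)$, all independently. Put $\tilde b=b-\Lambda^T\gamma$, so that $\tilde b=0$ is the ordinary regression of $y_t$ on $x_t$. Let $M=n^{-1}\sum_tx_tx_t^T$. Centering the data would amount to replacing $n$ by $n-1$.

For $k\ge m$, let $(\hat\Lambda,\hat\Phi)$ be any global minimizer of

$$\log\det\Sigma+\mathrm{tr}(\Sigma^{-1}M),\qquad \Sigma=LL^T+\Psi\succ0, \tag{2}$$

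over all $p\times k$ matrices $L$ and all diagonal $\Psi\succeq0$. Write $\hat\sigma_j^2=\hat\Phi_{jj}$. No positive lower bound is imposed on these variances. The factors are estimated as in [20], by

$$\hat f_t=(\hat\Lambda^T\hat\Phi^{-1}\hat\Lambda)^{-1}\hat\Lambda^T\hat\Phi^{-1}x_t,\qquad \hat\eta_t=x_t-\hat\Lambda\hat f_t. \tag{3}$$

### 2.2 Penalized estimation

The PRAIF estimator $(\hat b,\hat\gamma)$ minimizes

$$\frac1n\sum_{t=1}^n\big(y_t-b^T\hat f_t-\gamma^T\hat\eta_t\big)^2+\lambda\sum_{j=1}^p\omega_j|\gamma_j|. \tag{4}$$

LASSO takes $\omega_j=1$. Adaptive LASSO takes $\omega_j=1/|\tilde\gamma_j|\in(0,\infty]$, where $\tilde\gamma$ is a LASSO estimator with tuning parameter $\lambda_0$. Sign consistency means that $P(\mathrm{sign}\,\hat\gamma=\mathrm{sign}\,\gamma)\to1$.

The 95% rule is read in the usual way: $\hat k$ is the least number of leading eigenvalues of $M$ whose sum reaches $0.95\,\mathrm{tr}M$.

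## 3. MAIN RESULTS

### 3.1 Notation

Let $X,F,E,\hat F,\hat E$ be the matrices with rows $x_t^T,f_t^T,\eta_t^T,\hat f_t^T,\hat\eta_t^T$. Let $I_0$ be the support of $\gamma$, $I_c$ its complement, $d=|I_0|$, and $\gamma_{\min}=\min_{I_0}|\gamma_i|$. Put $\Gamma=\Phi^{-1/2}\Lambda$ and $\delta=\sqrt{p/n}$. The letters $c,C$ denote positive constants that may change from line to line, and $a\ll b$ means $a/b\to0$.

Let sc be the semicircle law on $[-2,2]$ and $Q$ its quantile function. Its upper tail mean is

$$\beta(\kappa)=\frac1{1-\kappa}\int_\kappa^1Q(u)\,du=\frac{(4-Q(\kappa)^2)^{3/2}}{6\pi(1-\kappa)}.$$

### 3.2 Consistency without identifiability

Consider the following conditions.

- **(A1)** $p\to\infty$ and $p=o(n)$.
- **(A2)** $m$ is fixed, the rows of $\Gamma$ have bounded norms, and $\Gamma^T\Gamma\succeq cpI_m$.
- **(A3)** All $\sigma_j^2$ lie in $[c,\bar\sigma^2]$, and their empirical distribution converges to a law $\Pi$ whose support contains $\bar\sigma^2$.

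Let $Q_\Pi$ be the right-continuous quantile function of $\Pi$.

**Proposition 1.** *Suppose that (A1) to (A3) hold, that $p^{-1}\mathrm{tr}(\Lambda\Lambda^T+\Phi)\to\bar v$, and that $\int_0^1Q_\Pi>0.05\,\bar v$. Define $\kappa\in(0,1)$ by $\int_0^{1-\kappa}Q_\Pi=0.05\,\bar v$.*

*(a) The 95% rule gives $\hat k/p\to\kappa$ in probability.*

*(b) If $j=j_n$ satisfies $\liminf\sigma_j^2>Q_\Pi(1-\kappa)$, then the mean square of covariate $j$ after removal of $\hat k$ principal components tends to zero in probability.*

Maximum likelihood treats all covariates alike.

**Theorem 3.1.** *Suppose that (A1) and (A2) hold, and fix $\kappa_0\in(0,1)$. There are $C,c>0$ such that the following holds with probability going to one. For every $k$ with $m\le k\le\kappa_0p$ and every global minimizer of (2),*

$$\max_j\left|\frac{\hat\sigma_j^2}{\sigma_j^2}-1+\beta(k/p)\,\delta\right|\le C\delta\,(\delta+p^{-1})^c. \tag{5}$$

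*In particular, there is no Heywood case. Moreover, (3) is well defined, and*

$$\max_j\left|\frac1{n\sigma_j^2}\sum_t\hat\eta_{tj}^2-\Big(1-\frac kp\Big)\right|\le C(\delta+p^{-1})^c. \tag{6}$$

The theorem places no restriction on the heteroscedasticity, and $k$ may depend on the data. It also settles a second reading of the 95% rule, namely $\mathrm{tr}\,\hat\Phi\le0.05\,\mathrm{tr}M$. In the setting of Proposition 1, (5) shows that no $k\in[m,\kappa_0p]$ meets that requirement.

### 3.3 Threshold for the irrepresentable condition

One more condition is used.

- **(A4)** $n/p$ grows faster than every power of $\log p$, and $1\le d=o(p)$. The number of fitted factors $\hat k$ is a function of $X$ with $\hat k/p\to\kappa\in(0,1)$ in probability. The set $I_0$, the sizes $|\gamma_i|$ and the vector $\tilde b$ are deterministic. The signs of $\gamma_{I_0}$ are independent fair signs, independent of $(F,E,\epsilon)$.

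Since $\hat F^T\hat E=0$ (Appendix C), the quantity that condition (IR1) of [20] requires to stay below one is

$$\mathrm{IR}=\big\|\hat E_{I_c}^T\hat E_{I_0}(\hat E_{I_0}^T\hat E_{I_0})^{-1}\mathrm{sign}(\gamma_{I_0})\big\|_\infty .$$

Define

$$\Xi=\frac{2\kappa}{1-\kappa}\cdot\frac{\log p}{p}\sum_{i\in I_0}\frac{\bar\sigma^2}{\sigma_i^2},\qquad \varsigma=\frac{\sigma\sqrt{\log p}+\|\tilde b\|}{\sqrt n}.$$

**Theorem 3.2.** *Under (A1) to (A4),*

$$\mathrm{IR}=(1+o_p(1))\sqrt\Xi+o_p(1). \tag{7}$$

*(a) If $\limsup\Xi<1$ and $\varsigma\ll\lambda\ll\gamma_{\min}$, then LASSO is sign consistent.*

*(b) If $\liminf\Xi>1$, then LASSO with $\lambda\gg\varsigma$ recovers the signs with probability going to zero. The probability that some $\lambda>0$ recovers them is at most $1/2+o(1)$.*

*(c) Whatever the value of $\Xi$, adaptive LASSO is sign consistent if*

$$\varsigma\ll\lambda_0\ll\frac{\gamma_{\min}}{\sqrt{d\log p}},\qquad \sqrt d\,\lambda_0^2\le\lambda\ll\frac{\gamma_{\min}^2}{\sqrt{\log p}}.$$

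With equal variances, the threshold is $d=(1-\kappa)p/(2\kappa\log p)$. Below it, if $\tilde b$ is bounded, LASSO needs only $\gamma_{\min}\gg\sqrt{\log p/n}$, the usual order for uncorrelated covariates. Above it, neither more observations nor cross-validation makes LASSO sign consistent. Thus the range $d=o(p)$ stated in [20] for the true number of factors does not carry over to LASSO under the 95% rule. It does carry over to adaptive LASSO, for which suitable tuning parameters exist whenever $\gamma_{\min}\gg\varsigma\sqrt{d\log p}$.

## 4. AN EXAMPLE

The design in section 4 of [20] has $m=2$, loadings uniform on $(2,6)$, variances uniform on $(2,2+s)$, and a random support. Hence $\bar v=104/3+2+s/2$. If the 95% rule is applied to this design, the threshold $\Xi=1$ corresponds to

$$d^*=\frac{1-\kappa}{2\kappa}\cdot\frac{s}{(2+s)\log(1+s/2)}\cdot\frac p{\log p}.$$

*Table 1. Limiting constants under the 95% rule, evaluated from the formulas above*

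| $s$ | $\kappa$ | $\beta(\kappa)$ | $d^*\log p/p$ | Erased by principal components |
|---|---|---|---|---|
| 10 | 0.52 | 0.89 | 0.21 | $\sigma_j^2>6.8$ |
| 20 | 0.61 | 1.03 | 0.12 | $\sigma_j^2>9.9$ |

For $s=10$, principal components erase 52% of the covariates, whereas maximum likelihood leaves every covariate with 48% of its idiosyncratic variance.

## 5. CONCLUSION

Maximum likelihood estimates all idiosyncratic variances consistently even when almost all fitted factors are spurious. The cost of these factors is a sparsity threshold for LASSO, which adaptive LASSO removes. The results concern Gaussian data and global maximizers, and it is not claimed that the EM algorithm finds one. Theorem 3.2 covers all but a vanishing fraction of the sign patterns, but not each prescribed pattern.

## APPENDIX A. PROOFS OF MAIN RESULTS

*Proof of Proposition 1.* Let $M_0=E^TE/n$, so that $\|M_0-\Phi\|=o_p(1)$. The matrix $M-M_0$ has rank at most $2m$, and its quadratic form vanishes on the kernel of $\Lambda^T$. Hence the spectral distribution of $M$ tends to $\Pi$, and all but $m$ of its eigenvalues are bounded. Together with $\mathrm{tr}M/p\to\bar v$, this gives (a).

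Let $w$ be the projection of the coordinate vector $e_j$ on that kernel. Then $\|w-e_j\|=O(p^{-1/2})$. Since $\|\Lambda\|=O(\sqrt p)$ and $F^TEw/n=O_p(n^{-1/2})$,

$$Mw=M_0w+\Lambda F^TEw/n=\sigma_j^2w+o_p(1).$$

The $p-\hat k$ smallest eigenvalues of $M$ are at most $Q_\Pi(1-\kappa)+o_p(1)$. So the projection of $e_j$ on their eigenvectors is $o_p(1)$, which gives (b). □

*Conventions.* Below, $\varrho$ denotes a deterministic quantity $C(\delta+p^{-1})^c$. Its constants may change between occurrences and do not depend on $k$. The letter $\eta$ now denotes a positive scalar.

By scale equivariance, (2) can be studied with $M$ replaced by

$$S=\Phi^{-1/2}M\Phi^{-1/2}=T^{1/2}VT^{1/2},\qquad T=I+\Gamma\Gamma^T,$$

where $nV$ is a standard Wishart matrix. Let $U$ be a $p\times m$ orthonormal basis of the column space of $\Gamma$. By (A2), $\|U^Te_j\|^2\le C/p$. Let $W$ be the Gaussian matrix of Lemma 1.

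Given $k$, put $\tau=Q(k/p)$ and $\beta=\beta(k/p)$. Then $\tau+c\le\beta\le2-c$. Parametrize the standardized variances by

$$\psi_j=1+\delta(\theta_j-\beta)\ge0,\qquad \Omega=S^{-1/2}\Psi S^{-1/2}=I+\delta(H_\theta-\beta I).$$

Claim (5) says that $\max_j|\hat\theta_j|\le\varrho$.

Let $h_1\le\dots\le h_p$ be the eigenvalues of $H_\theta$, with eigenvectors $u_i$ and distribution function $N_\theta$. Let $\nu_i=1+\delta(h_i-\beta)$ and $g(\nu)=\nu^{-1}+\log\nu-1$. By Appendix C, $\hat\theta$ minimizes

$$\mathcal L(\theta)=\sum_{i>k}\ell(h_i)+\sum_{i\le k}\ell(h_i\vee\beta),\qquad \ell(h)=2\delta^{-2}g\big(1+\delta(h-\beta)\big). \tag{8}$$

Note that $\ell(\beta)=0$ and $\ell'(h)=2(h-\beta)/(1+\delta(h-\beta))^2$.

With $\Theta=\mathrm{diag}(\theta)$,

$$S^{1/2}(H_\theta-z)S^{1/2}=\Theta+A_z(S),\qquad A_z(S)=\delta^{-1}(I-S)-\beta I+(\beta-z)S. \tag{9}$$

The difference $A_z(S)-A_z(V)$ has rank at most $2m$. For bounded $z$, Lemma 1 gives $\|A_z(V)-(W-z)\|\le\varrho$. Also $S\succeq(1-C\delta)I$, and $w^TSw\le(1+C\delta)\|w\|^2$ when $U^Tw=0$. By the min-max principle,

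$$\max_j\theta_j\le C\ \Rightarrow\ h_p\le C',\qquad \min_j\theta_j\ge-C\ \Rightarrow\ h_{m+1}\ge-C'. \tag{10}$$

*Proof of Theorem 3.1.* The argument is deterministic on the events of Lemmas 1 and 2. Write $\kappa=k/p$ in this proof.

**Step 1. Most coordinates of $\hat\theta$ are small.** By Lemma 2 and (10),

$$p^{-1}\mathcal L(\hat\theta)\le p^{-1}\mathcal L(0)\le\int_\kappa^1(Q-\beta)^2+\varrho. \tag{11}$$

Let $\mu$ be the measure attached to $\hat\theta$ in Lemma 2, and let $Q+D$ be the quantile function of $\mu\boxplus\mathrm{sc}$. Let $\bar D$ be $D$ clipped to $[-4,4]$. We have $\ell(h)\ge\min\{(h-\beta)^2,64\}-C\delta$, and this minimum is constant outside $[-10,10]$. Lemma 2 and $|Q-\beta|\le4$ therefore give

$$p^{-1}\mathcal L(\hat\theta)+\varrho\ge\int_\kappa^1\min\{(Q-\beta+D)^2,64\}\ge\int_\kappa^1(Q-\beta+\bar D)^2.$$

By Lemma 3, $\bar D$ is nondecreasing. So is $Q-\beta$, which has integral zero on $[\kappa,1]$. Hence $\int_\kappa^1(Q-\beta)\bar D\ge0$, and (11) yields $\int_\kappa^1\bar D^2\le\varrho$.

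By monotonicity, $|D|\le\varrho$ on the middle third of $[\kappa_0,1]$. Lemma 3 now gives $p^{-1}\sum_j\min(\hat\theta_j^2,1)\le\varrho$. Thus there is a set $B$ with

$$|B|\le\varrho p,\qquad |\hat\theta_j|\le\varrho\quad(j\notin B). \tag{12}$$

For any $\theta$ satisfying (12), Sylvester's law of inertia applied to (9) shows that $N_\theta$ is uniformly within $\varrho$ of the semicircle distribution function. Consequently,

$$|\max(h_{k+1},-2)-\tau|\le\varrho,\qquad h_k<\beta, \tag{13}$$

and the second sum in (8) vanishes.

**Step 2. All coordinates are bounded above.** Take $j\in B$ with $\psi_j>0$, everything being evaluated at $\hat\theta$. For $i>k$, finiteness of (8) gives $\nu_i>0$. The vectors $q_i=\nu_i^{-1/2}\Psi^{1/2}S^{-1/2}u_i$, $i>k$, are orthonormal. Put

$$R=\sum_{i>k}(\nu_i^{-1}-1)q_iq_i^T.$$

Then $I+R\succeq0$. Since $S-\Psi=\sum_i(1-\nu_i)S^{1/2}u_iu_i^TS^{1/2}$ and $\nu_k<1$,

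$$\Psi^{1/2}(I+R)\Psi^{1/2}\preceq S. \tag{14}$$

At the minimizer described in Appendix C, the derivative of (2) in $\psi_j$ vanishes. This gives

$$R_{jj}=\psi_j\,[\Sigma^{-1}(S-\Sigma)\Sigma^{-1}]_{jj}=0.$$

By (11), $g(\nu_i)\le C\delta^2p$ for $i>k$. Since $x-\log(1+x)\ge c\min(x^2,|x|)$, it follows that $\|R\|\le C(\delta\sqrt p+\delta^2p)$.

By (12), $U_{B^c}^TU_{B^c}\succeq I/2$. So there is $w$ supported outside $B$ with $U^Tw=U^Te_j$ and $\|w\|^2\le C/p$. Put $w'=\Psi^{1/2}w$. Then $\|w'\|^2=(1+O(\delta))\|w\|^2$ and $|w'^TRw'|\le C\delta$.

Also $|e_j^TRw'|\le C\delta$. If $\delta^2p\le1$, this follows from the bound on $\|R\|$. Otherwise, the Cauchy–Schwarz inequality for $I+R$ gives

$$|e_j^TRw'|^2=|e_j^T(I+R)w'|^2\le w'^T(I+R)w'\le C\delta^2.$$

Evaluate (14) at $e_j-w$, which is orthogonal to $U$. The result is $\psi_j-C\delta\sqrt{\psi_j}\le1+C\delta$. Hence $\max_j\hat\theta_j\le C$.

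**Step 3. Resetting one coordinate.** Fix $j$ with $a=\hat\theta_j\ne0$, and let $\theta^0$ be $\hat\theta$ with this coordinate replaced by zero. Then

$$H_{\hat\theta}=H_{\theta^0}+aS^{-1/2}e_je_j^TS^{-1/2}.$$

By interlacing, $\xi=p(N_{\theta^0}-N_{\hat\theta})$ takes only the values $0$ and $\mathrm{sign}\,a$. If $x_0$ is the smaller of the two eigenvalues of index $k+1$, then

$$0\ge\mathcal L(\hat\theta)-\mathcal L(\theta^0)=\int_{x_0}^\infty\ell'(x)\xi(x)\,dx. \tag{15}$$

Put $s_j(z)=e_j^TS^{-1/2}(H_{\theta^0}-z)^{-1}S^{-1/2}e_j$. The ratio of the two characteristic polynomials is

$$1+as_j(z)=\exp\int\frac{\xi(x)}{x-z}\,dx.$$

So the Poisson integral of $\xi$ is $\pi^{-1}\arg(1+as_j(z))$. Let $s$ be the Stieltjes transform of sc, and let $\xi_a$ be the boundary value of the bounded harmonic function $\pi^{-1}\arg(1+as(z))$.

For bounded $z$ with $\mathrm{Im}\,z=\eta$, Lemma 4, applied with $B\setminus\{j\}$, gives $|s_j-s|\le\varrho\eta^{-2}$. Also $|1+as|\ge c|a|\eta$. Hence the Poisson integrals of $\xi$ and $\xi_a$ differ by at most $C\varrho\eta^{-3}$, uniformly in $a$.

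For an interval $J$ in a fixed bounded set, Poisson smoothing at height $\eta$ changes $(x-\beta)1_J$ by $O(\sqrt\eta)$ in $L^1$. Taking $\eta=\varrho^{1/4}$ gives, uniformly in $a$ and $J$,

$$\int_J\ell'\xi=2\int_J(x-\beta)\xi_a(x)\,dx+O(\varrho). \tag{16}$$

The function $\xi_a$ has the sign of $a$. It vanishes on $(2,\infty)$ if $a<0$, and on $(-\infty,-2)$ if $a>0$. For $x=-2\cos\phi$ we have $s(x)=e^{i\phi}$. Differentiating in $a$ shows that, on $(-2,2)$,

$$\xi_a(x)\,dx=r_a(x)\,\mathrm{sc}(dx),\qquad r_a(x)=\int_0^a\frac{dt}{1-tx+t^2}.$$

For either sign of $a$,

$$r_a'(x)\ge\int_0^{|a|}\frac{t\,dt}{(1+t)^4}\ge\frac{\min(a^2,1)}{32}.$$

Since $\int_\tau^2(x-\beta)\,\mathrm{sc}(dx)=0$,

$$\int_\tau^2(x-\beta)\xi_a\,dx=\int_\tau^2(x-\beta)\big(r_a(x)-r_a(\beta)\big)\,\mathrm{sc}(dx)\ge c\min(a^2,1). \tag{17}$$

**Step 4. Conclusion.** By Step 2 and (10), $\xi$ vanishes to the right of a constant.

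Suppose first that $a<0$, which includes the Heywood case. The integrand in (15) is nonnegative to the left of $\beta$, so raising $x_0$ to $\max(x_0,-2)$ cannot increase the integral. Then (13), (16) and (17) give $0\ge c\min(a^2,1)-\varrho$. Hence $\hat\theta_j\ge-\varrho$ for every $j$.

Now suppose that $a>0$. The bound just proved, (10) and $k\ge m$ give $x_0\ge-C$. So (16) applies to the whole integral in (15). Here $\xi_a$ is zero to the left of $-2$ and nonnegative to the right of $2$. Again $0\ge c\min(a^2,1)-\varrho$.

This proves (5). Since $\nu_k<1$, $\hat\Lambda$ has rank $k$ and (3) is defined. Lemma 5, whose proof uses only the part of the theorem already established, gives (6). □

*Proof of Theorem 3.2.* Let

$$K=n^{-1}\Phi^{-1/2}\hat E^T\hat E\,\Phi^{-1/2},\qquad K_0=K_{I_0I_0},\qquad a_j=K_0^{-1}K_{I_0j}\quad(j\in I_c).$$

By Lemma 5, $\|K_0-(1-\kappa)I\|=o_p(1)$, and $\max_j\|a_j\|\le C$ with probability going to one.

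**Optimality conditions.** Put $\Delta=\Phi^{1/2}(\hat\gamma-\gamma)$. Since $\hat F^T\hat E=0$, the sum of squares in (4), minimized over $b$, equals a constant plus $\Delta^TK\Delta-2\zeta^T\Delta$, where

$$\zeta=n^{-1}\Phi^{-1/2}\hat E^T(F\tilde b+\epsilon).$$

This vector does not depend on the signs. Given $X$, it has law $N(K\varphi,\tilde\sigma^2K/n)$, where $\varphi=\Gamma(I+\Gamma^T\Gamma)^{-1}\tilde b$ and $\tilde\sigma^2\le\sigma^2+C\|\tilde b\|^2/p$. Lemma 5 gives $\|K\varphi\|\le C\delta\|\varphi\|\le C\|\tilde b\|/\sqrt n$. Hence the largest absolute inner product of $\zeta$ with any $O(p)$ vectors of bounded norm, determined by $X$, is $O_p(\varsigma)$.

Let $w=(\omega_i\,\mathrm{sign}(\gamma_i)/\sigma_i)_{i\in I_0}$. By the Karush–Kuhn–Tucker conditions, a minimizer with the correct signs exists exactly when

$$\Delta_{I_0}=K_0^{-1}(\zeta_{I_0}-\lambda w/2) \tag{18}$$

preserves the signs and

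$$\big|\zeta_j-a_j^T\zeta_{I_0}+\lambda a_j^Tw/2\big|\le\lambda\omega_j/(2\sigma_j)\qquad(j\in I_c). \tag{19}$$

If (19) is strict, this minimizer is unique.

**Proof of (7).** Take $\omega_j=1$, so that $\mathrm{IR}=\max_{I_c}\sigma_j|a_j^Tw|$. Let $P_k$ be as in Lemma 5, $P=P_{\lfloor\kappa p\rfloor}$, and $t_n=\sqrt{(d+\log p)/p}$.

By orthogonal invariance, the components of $Pe_j$ and $(P_k-P)e_j$ orthogonal to $e_j$ have uniformly distributed directions. A union bound over $j$ and $k$ shows that, with probability going to one, their restrictions to $I_0$ have norms at most $Ct_n$ and $Ct_n\|(P_k-P)e_j\|$, respectively. By Lemma 5,

$$\max_j\|(P_{\hat k}-P)e_j\|^2=\max_j|(P_{\hat k}-P)_{jj}|=o_p(1).$$

Condition (A4) gives $\varrho\sqrt{\log p}\to0$. So Lemma 5 also yields

$$\max_{j\in I_c}\big\|a_j-P_{I_0j}/(1-\kappa)\big\|=o_p\big(t_n+(\log p)^{-1/2}\big).$$

Extend $w$ by zeros. Hoeffding's inequality for the signs gives

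$$\mathrm{IR}=(1-\kappa)^{-1}\max_{j\in I_c}\sigma_j|(Pw)_j|+o_p(1+\sqrt\Xi).$$

Given $w$, the vector $Pw$ has the law of $\chi w+\sqrt{\chi(1-\chi)}\,\|w\|\,z/\|z\|$, where $\chi\to1-\kappa$ in probability and $z$ is standard Gaussian on $w^\perp$. The $z_j$, $j\in I_c$, are independent $N(0,1)$. By (A3),

$$\max_{j\in I_c}\sigma_j|z_j|=(1+o_p(1))\,\bar\sigma\sqrt{2\log p}.$$

Since $\|z\|^2/p\to1$ and $\|w\|^2=\sum_{I_0}\sigma_i^{-2}$, (7) follows.

**Proof of (a).** By (7) and $\lambda\gg\varsigma$, (19) is strict with probability going to one. For $i\in I_0$,

$$K_0^{-1}e_i-e_i/K_{ii}=-K_0^{-1}(K_0e_i-K_{ii}e_i)/K_{ii}.$$

By the bounds above, this has norm $O_p(t_n+\varrho)=O_p((\log p)^{-1/2})$, uniformly in $i$. Hoeffding's inequality gives $\|K_0^{-1}w\|_\infty=O_p(1)$. Then (18) gives $\|\Delta_{I_0}\|_\infty=O_p(\varsigma+\lambda)=o_p(\gamma_{\min})$.

**Proof of (b).** If $\lambda\gg\varsigma$, (7) contradicts (19). For general $\lambda$, let $j$ be the first index attaining IR. When $\mathrm{IR}>1$, (19) requires $\zeta_j-a_j^T\zeta_{I_0}$ and $a_j^Tw$ to have opposite signs. Reversing all signs of $\gamma$ preserves $j$, IR and the first quantity, and reverses the second. So this event has probability at most $1/2$.

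**Proof of (c).** Put $r=\sqrt d\,\lambda_0$. Since $\|\zeta\|_\infty=o_p(\lambda_0)$, the standardized error $\tilde\Delta$ of the initial LASSO satisfies

$$\tilde\Delta^TK\tilde\Delta+c\lambda_0\|\tilde\Delta_{I_c}\|_1\le C\lambda_0\|\tilde\Delta_{I_0}\|_1.$$

By Lemma 5, all principal submatrices of $K$ of order $\lceil\sqrt{dp}\,\rceil\gg d$ have eigenvalues in $[c,C]$. This implies $v^TKv\ge c\|v\|^2$ on any fixed cone $\|v_{I_c}\|_1\le C\|v_{I_0}\|_1$; see [5, Lemma 4.1]. Hence $\|\tilde\gamma-\gamma\|=O_p(r)$.

It follows that $\max_{I_c}\omega_j^{-1}=O_p(r)$. Also, $w$ is within Euclidean distance $O_p(r/\gamma_{\min}^2)=o_p(1/\gamma_{\min})$ of the vector $(1/(\sigma_i\gamma_i))_{i\in I_0}$. Hoeffding's inequality applied to the latter gives

$$\max_j|a_j^Tw|+\|K_0^{-1}w\|_\infty=O_p\big(\sqrt{\log p}/\gamma_{\min}\big).$$

So (18) has maximum norm $O_p(\varsigma+\lambda\sqrt{\log p}/\gamma_{\min})=o_p(\gamma_{\min})$. The ratio of the left side of (19) to its right side is, uniformly in $j$,

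$$O_p\big(r\varsigma/\lambda+r\sqrt{\log p}/\gamma_{\min}\big)=o_p(1).\qquad\square$$

## APPENDIX B. TECHNICAL LEMMAS

Write $s_\mu(z)=\int(y-z)^{-1}\mu(dy)$, and let $\mu^*=\mu\boxplus\mathrm{sc}$ be the free convolution. The following facts are from [4]. The Stieltjes transform $s^*$ of $\mu^*$ is the unique solution in the upper half-plane of

$$s^*(z)=s_\mu\big(z+s^*(z)\big). \tag{20}$$

It extends continuously to the real line, and $\mu^*$ has density $\mathrm{Im}\,s^*/\pi\le1/\pi$.

A GOE matrix is symmetric with independent centered Gaussian entries on and above the diagonal, of variances $2/p$ and $1/p$ respectively.

**Lemma 1.** *Fix $C_1$. On an enlarged probability space there is a GOE matrix $W$, independent of the signs of $\gamma$, such that the following hold with probability going to one.*

*(a) $\|W\|\le3$ and $\|\delta^{-1}(I-V)-W\|\le\varrho$.*

*(b) Let $|z|\le C_1$, $\eta=\mathrm{Im}\,z\in[p^{-1},1]$, $G=(W-z)^{-1}$ and $\alpha\in[p^{-1/2},1]$. Let each of the real unit vectors $u,e$ either be a column of $U$ or have at most $\alpha p$ nonzero entries. For all such choices,*

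$$|u^TGe-s(z)u^Te|\le(\varrho+C\alpha^{1/3})/\eta.$$

*Proof.* By [8], the eigenvalues of $nV$ have the law of those of $YY^T$, where $Y$ is bidiagonal with independent entries $\chi_n,\dots,\chi_{n-p+1}$ on the diagonal and $\chi_{p-1},\dots,\chi_1$ below it. Those of $\sqrt p$ times a GOE matrix come from a symmetric tridiagonal matrix with $N(0,2)$ diagonal and off-diagonal $\chi_{p-1},\dots,\chi_1$.

With probability going to one, each $\chi_i$ equals $\sqrt i+O(\sqrt{\log p})$. So $\delta^{-1}(YY^T/n-I)$ and the normalized tridiagonal matrix are both within $O(\delta+\sqrt{\log p/p})$, in operator norm, of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{1-i/p}$. That matrix has a symmetric spectrum. Give $W$ the Haar distributed eigenvectors of $I-V$ and independently drawn GOE eigenvalues, in matching order. Weyl's inequality proves (a).

For fixed $u,e,z$, concentration on the sphere and polarization give

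$$P\big(|u^TGe-(u^Te)\,p^{-1}\mathrm{tr}\,G|>t/\eta\big)\le C\exp(-cpt^2).$$

Take $t=C\alpha^{1/3}$. Apply a union bound over the supports and $1/4$-nets of their unit spheres, with $\exp(O(\alpha p\log(2/\alpha)))$ pairs in all, and over polynomially fine grids of $z$ and $\alpha$. Finally, $|p^{-1}\mathrm{tr}\,G-s|\le\varrho/\eta$ by (21) below with $\bar\theta=0$, whose proof does not use (b). □

**Lemma 2.** *Let $\bar\theta$ be obtained by clipping the entries of $\theta$ to $[-p,p]$ and rounding them to multiples of $1/p$. Let $\mu$ be the empirical distribution of $\bar\theta$. With probability going to one, for all $k\le\kappa_0p$ and all admissible $\theta$,*

$$\sup_{|x|\le10}\big|N_\theta(x)-\mu^*(-\infty,x]\big|\le\varrho.$$

*Proof.* Fix $\bar\theta$ and let $\eta=p^{-1/10}$. For $v=\mathrm{Im}\,z\ge\eta$, put $G=(W+\bar\Theta-z)^{-1}$, $\hat s=p^{-1}\mathrm{tr}\,G$ and $\bar s=\mathbb E\hat s$. Gaussian integration by parts gives

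$$(\bar\Theta-z-\bar s)\,\mathbb EG=I+\mathbb E[(\hat s-\bar s)G]+p^{-1}\mathbb EG^2.$$

The Poincaré inequality gives $\mathrm{Var}\,\hat s\le Cp^{-2}v^{-4}$. Thus $\bar s=s_\mu(z+\bar s)+r$ with $|r|\le Cp^{-1}(v^{-3}+v^{-4})$. By uniqueness in (20), $\bar s-r=s^*(z+r)$. Hence

$$|\bar s(z)-s^*(z)|\le Cp^{-1}(v^{-3}+v^{-6}).$$

Integrate the real parts over $v\in[\eta,\infty)$ at $\mathrm{Re}\,z=x$. This shows that the mean of $p^{-1}\mathrm{tr}\arctan((W+\bar\Theta-x)/\eta)$ is within $Cp^{-1/2}$ of $\int\arctan((y-x)/\eta)\,\mu^*(dy)$.

This statistic is Lipschitz in $W$, in the Frobenius norm, with constant $p^{-1/2}/\eta$. So it deviates from its mean by more than $\eta$ with probability at most $2\exp(-cp^{8/5})$. There are only $\exp(O(p\log p))$ choices of $\bar\theta$ and of $x$ in a grid of mesh $1/p$ on $[-13,13]$, so a union bound covers all of them.

The arctangent statistics are affine functions of the Poisson-smoothed distribution functions. Since $\mu^*$ has bounded density, removing the smoothing gives

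$$\sup_{|x|\le12}\big|p^{-1}\#\{\text{eigenvalues of }W+\bar\Theta\text{ at most }x\}-\mu^*(-\infty,x]\big|\le C\sqrt\eta. \tag{21}$$

Rounding moves the eigenvalues by at most $1/p$. To undo the clipping, move the reciprocals of the clipped coordinates linearly in unit time, so that $|\dot\theta_j|\le\theta_j^2/p$. An eigenvalue of $W+\Theta$ in $[-13,13]$ has a unit eigenvector $u$ with $\|\Theta u\|\le16$, so its speed is at most $256/p$. Thus (21) holds for $W+\Theta$ on $[-11,11]$. Sylvester's law of inertia and (9) complete the proof. □

**Lemma 3.** *Let $\mu$ be a finitely supported probability measure, and let $Q+D$ be the quantile function of $\mu^*$. Then $D$ is nondecreasing. If $|D|\le\varepsilon$ on a compact interval $J\subset(0,1)$ of positive length, then*

$$\int\min(y^2,1)\,\mu(dy)\le C_J\,\varepsilon.$$

*Proof.* Take $x$ at which the density $v/\pi$ of $\mu^*$ is positive. Put $u=\mu^*(-\infty,x]$ and $w=x+s^*(x)$, so that $\mathrm{Im}\,w=v$. Define $\phi(y)\in(0,\pi)$ by $\cot\phi=(y-\mathrm{Re}\,w)/v$. Then $(y-w)^{-1}=v^{-1}e^{i\phi}\sin\phi$. With $\mathbb E$ denoting integration against $\mu$, (20) becomes

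$$v^2=\mathbb E\sin^2\phi,\qquad x=\mathrm{Re}\,w-v^{-1}\mathbb E\sin\phi\cos\phi. \tag{22}$$

In the upper half-plane,

$$\int\log(y-z)\,\mu^*(dy)=\mathbb E\log\big(y-z-s^*(z)\big)+s^*(z)^2/2.$$

Indeed, both sides have derivative $-s^*$, and their difference vanishes at $i\infty$. Taking imaginary parts as $z\to x$ gives

$$u=\mathbb E\Upsilon,\qquad \Upsilon=(\phi-\sin\phi\cos\phi)/\pi.$$

Define the cycloid $\mathcal C$ on $(0,1)$ by $\mathcal C(\Upsilon)=\sin^2\phi$. It satisfies $\mathcal C''=-\pi^2/(2\sin^4\phi)\le-2$. By (22) and Jensen's inequality,

$$v^2\le\mathcal C(u)-\mathrm{Var}\,\Upsilon.$$

For the semicircle law itself, $Q(\Upsilon)=-2\cos\phi$ and $Q'=\pi/\sqrt{\mathcal C}$. Since $\mathcal C\le1$, for almost every $u$,

$$D'(u)=\frac\pi v-\frac\pi{\sqrt{\mathcal C(u)}}\ge\mathcal C(u)-v^2\ge\mathrm{Var}\,\Upsilon\ge0. \tag{23}$$

The singular part of $D$ is that of a quantile function. So $D$ is nondecreasing.

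For the second claim, we may assume that $\varepsilon$ is small. Choose $u\in J$ at which (23) holds and $D'(u)\le C\varepsilon$. Let $y_0$ solve $\Upsilon(y_0)=u$, and put $\phi_0=\phi(y_0)$. By (23), $v=\sin\phi_0+O(\varepsilon)\ge c$. Consequently $|\Upsilon(y)-u|\ge c\min(|y-y_0|,1)$, and (23) gives

$$\mathbb E\min\{(y-y_0)^2,1\}\le C\varepsilon.$$

Substituting $\mathrm{Re}\,w=y_0-v\cot\phi_0$ into (22) gives $x=y_0-2\cos\phi_0+O(\sqrt\varepsilon)$. Hence $y_0=D(u)+O(\sqrt\varepsilon)=O(\sqrt\varepsilon)$, and the claim follows. □

**Lemma 4.** *Suppose that $|\theta_i|\le\varrho$ outside a set $B$ with $|B|\le\varrho p$. Let $z,\eta,\alpha,G$ be as in Lemma 1, and put $\mathcal G=S^{-1/2}(H_\theta-z)^{-1}S^{-1/2}$. On the event of Lemma 1, every real unit vector $e$ that vanishes on $B$ and has at most $\alpha p$ nonzero entries satisfies*

$$\|\mathcal Ge-Ge\|+|e^T\mathcal Ge-s(z)|\le(\varrho+C\alpha^{1/3})\eta^{-2}.$$

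*Proof.* Write $\varepsilon$ for a quantity of the form $\varrho+C\alpha^{1/3}$. We have $\|U^Te\|\le C\sqrt\alpha$, and Lemma 1(b) gives $\|(Ge)_B\|+\|U^TGe\|\le\varepsilon/\eta$.

Let $w$ be the orthogonal projection of $Ge$ on $\{w:w_B=0,\ U^Tw=0\}$. Then $\|w\|\le1/\eta$. Since $U_{B^c}^TU_{B^c}\succeq I/2$, also $\|w-Ge\|\le\varepsilon/\eta$.

Because $T^{1/2}w=w$, we have $A_z(S)w=T^{1/2}A_z(V)w$. So (9) gives $\mathcal G^{-1}w=e+T^{1/2}r$, where

$$r=T^{-1/2}\Theta w+\big(A_z(V)w-e\big)+(I-T^{-1/2})e.$$

Each of the three terms has norm at most $\varepsilon/\eta$. Moreover, $\|S^{-1/2}T^{1/2}\|^2=\|V^{-1}\|\le C$, so $\|\mathcal GT^{1/2}\|\le C/\eta$. Hence $\|w-\mathcal Ge\|\le\varepsilon\eta^{-2}$. Lemma 1(b) then gives the bound on $e^T\mathcal Ge$. □

**Lemma 5.** *Let $K=n^{-1}\Phi^{-1/2}\hat E^T\hat E\,\Phi^{-1/2}$, and let $P_k$ project on the eigenvectors of the $p-k$ largest eigenvalues of $W$. With probability going to one, for all $m\le k\le\kappa_0p$:*

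*(a) $\|K\|\le C$ and $\|KU\|\le C\delta$.*

*(b) For all $\alpha\in[p^{-1/2},1]$ and all unit vectors $e$ with at most $\alpha p$ nonzero entries,*

$$\|(K-P_k)e\|+|e^TKe-(1-k/p)|\le C(\varrho+\alpha)^c.$$

*Proof.* By Appendix C, $K=S^{1/2}\hat PS^{1/2}$ with $\hat P=\sum_{i>k}u_iu_i^T$. Put $Z=S^{-1/2}\hat P$. By (5) and (10), $\nu_i=1+O(\delta)$ for $i>k$. In operator norm,

$$SZ=\Psi Z\Omega^{-1}=Z+O(\delta),\qquad K=(SZ)(SZ)^T=ZZ^T+O(\delta).$$

Multiply the first relation by $T^{-1/2}$, and use $\|T^{1/2}Z\|\le C$ and $V=I+O(\delta)$. This gives $(T^{1/2}-T^{-1/2})Z=O(\delta)$. By (A2), $\|U^TZ\|\le C\delta$, which proves (a).

For (b), write $\varepsilon$ for a quantity $C(\varrho+\alpha)^c$, which may be assumed small. Apply Lemmas 1 and 4 with $B=\emptyset$ and $\eta=(\varrho+\alpha^{1/3})^{1/4}$.

Consider the spectral measures of $W$ at $e$ and of $H_{\hat\theta}$ at $S^{-1/2}e$. Their masses are at most $1+C\delta$, and their Stieltjes transforms are within $\varepsilon$ of $s$ on $[-5,5]+i\eta$. Removing the Poisson smoothing shows that both distribution functions are uniformly within $\varepsilon$ of that of sc.

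Let $f(x)=\pi^{-1}\int_\tau^4\mathrm{Im}(x-y-i\eta)^{-1}dy$. It has bounded variation, and $\int(f-1_{(\tau,\infty)})^2\,d\,\mathrm{sc}\le C\eta$. By (13) and its analogue for $W$,

$$\|(\hat P-f(H_{\hat\theta}))S^{-1/2}e\|+\|(P_k-f(W))e\|+|e^TP_ke-(1-k/p)|\le\varepsilon.$$

Integrating Lemma 4 over $y\in[\tau,4]$ gives

$$\|S^{-1/2}f(H_{\hat\theta})S^{-1/2}e-f(W)e\|\le\varepsilon.$$

Since $K=S^{-1/2}\hat PS^{-1/2}+O(\delta)$, (b) follows. □

## APPENDIX C. PROFILE LIKELIHOOD FOR FACTOR ANALYSIS

Formula (8) is classical for $\Psi\succ0$; see [13]. The following argument also covers zero variances.

Up to a constant, (2) equals $\sum_ig(l_i)$, where $l_1\le\dots\le l_p$ are the eigenvalues of $\Omega+S^{-1/2}LL^TS^{-1/2}$. Interlacing gives $l_i\ge\nu_i$ for all $i$, and $l_i\le\nu_{i+k}$ for $i\le p-k$. The function $g$ decreases on $(0,1]$, vanishes at $1$ and increases afterwards. Therefore

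$$\sum_ig(l_i)\ge\sum_{i>k}g(\nu_i\wedge1)+\sum_ig(\nu_i\vee1).$$

Equality holds for

$$LL^T=S^{1/2}\sum_{i\le k}(1-\nu_i)_+\,u_iu_i^T\,S^{1/2}. \tag{24}$$

This proves (8). The profile criterion is continuous with values in $[0,\infty]$ and tends to infinity with $\max_j\psi_j$, so a minimizer exists.

For $\Psi\succ0$, every optimal $L$ has the form (24), up to the choice of eigenvectors at ties [13]. If also $\nu_k<1$, substitution into (3) gives

$$\Phi^{-1/2}\hat\eta_t=S^{1/2}\hat PS^{-1/2}\Phi^{-1/2}x_t,$$

and $\hat f_t$ is a linear function of $(I-\hat P)S^{-1/2}\Phi^{-1/2}x_t$. Hence $\hat F^T\hat E=0$ and $K=S^{1/2}\hat PS^{1/2}$.
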